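\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Simultaneous Contests with General Allocation of Prizes: Existence and Computational Complexity of Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simultaneous Contests with General Allocation of Prizes}
\institute{}
\maketitle

\begin{abstract}
We study simultaneous contests in which each player spends a fixed budget on activities, each contest scores the players by a positive linear criterion, and a prize rule turns the scores into shares of a prize. Elkind, Ghosh and Goldberg analyzed equal sharing and asked about other rules. We consider all anonymous rules, continuous or not, under which raising a score neither helps a rival nor lowers the total payout.

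Our main result is that such a rule guarantees a pure $\eps$-equilibrium, in every game and for every $\eps>0$, if and only if it is concave in a player's own score or has an exact potential. We also characterize the rules that guarantee mixed $\eps$-equilibria.

We then classify the complexity of pure $\eps$-equilibria, for a fixed number of players and a polynomial-time computable rule. Among concave rules, the diagonally concave ones admit a polynomial-time algorithm. The others are PPAD-complete if they have no potential, and (PPAD$\cap$PLS)-complete if they have one and are smooth. Non-concave potential rules are NP-hard. For non-concave rules that violate the potential condition at points of continuity, a gap version of the existence problem is $\Sigma_2^p$-hard.

\keywords{contest theory \and equilibrium existence \and computational complexity.}
\end{abstract}

\section{Introduction}
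A competitor can seldom direct her effort at one prize alone. A university divides its budget among research, teaching and facilities, and it is then judged by many funders and league tables, each with its own weights. A publisher divides its staff among topics and competes for many audiences at once. Elkind, Ghosh and Goldberg~\cite{egg} model such situations with three levels: players invest in \emph{activities}, and \emph{contests} reward combinations of activities.

The remaining ingredient is the rule by which a contest divides its prize. In~\cite{egg} the prize is split evenly among the players who reach a threshold. The resulting games have a potential, which yields pure equilibria, although these are hard to compute. Many other rules are in use. A contest may pay in proportion to the scores, or by rank, or at a piece rate until its fund runs out. Elkind et al.\ close their paper by asking about the properties and the complexity of equilibria under other rules, and they name proportional and rank-based allocation.

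An organizer who chooses a rule does not know which activities the players have, or which other contests they face. She therefore needs a rule that works in \emph{every} game. Two classical arguments give such a guarantee. If a player's share is concave in her own score, a fixed-point theorem applies~\cite{rosen}. If the rule has a potential, one maximizes the potential~\cite{ms}. The two arguments are unrelated, and one might expect further well-behaved rules that mix them or need a third idea. We show that in the linear budget model, among the rules described next, there are none.

\subsection{Our Results}
We work with any fixed number $n\ge2$ of players, positive linear criteria, and budgets that are fully spent. Different players may have different activities. A \emph{prize rule} is anonymous, and raising one score neither increases a rival's share nor decreases the total payout. These conditions extend the first two assumptions that~\cite{egg} makes on equal sharing. Continuity is not assumed.

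\paragraph{Pure equilibria.} A rule guarantees a pure $\eps$-equilibrium ($\eps$-PNE) for every $\eps>0$ if and only if it is concave or has a potential (Theorem~\ref{thm:pure}). For continuous rules and for finite-valued rules, the same condition characterizes exact equilibria. It follows that equal sharing is the only way to divide a threshold prize that guarantees pure equilibria (Corollary~\ref{cor:equal}).

\paragraph{Mixed equilibria.} A rule guarantees a mixed $\eps$-equilibrium ($\eps$-MNE) for every $\eps>0$ if and only if it is right-continuous or \emph{race-free} (Theorem~\ref{thm:mixed}). The latter means that the shares converge when several scores approach their limits from below.

\paragraph{Complexity.} Theorems~\ref{thm:concave} and~\ref{thm:nonconcave} concern polynomial-time computable rules, with $\eps$ given in binary. For a concave rule, an $\eps$-PNE can be found in polynomial time under Rosen's condition of diagonal concavity. If that condition fails, the problem is PPAD-complete for rules without a potential, and (PPAD$\cap$PLS)-complete for $C^3$ rules with one. For a non-concave potential rule the problem is NP-hard. For a non-concave rule that violates the potential condition at points of continuity, it is $\Sigma_2^p$-hard to distinguish games with an $\eps$-PNE from games with no $2\eps$-PNE. Table~\ref{tab:rules} shows that all five cases occur among simple rules.

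\begin{table}[t]
\centering
\caption{Consequences for particular rules (Appendix~\ref{app:examples}). The middle columns say whether equilibria are guaranteed. The $\Sigma_2^p$ entries refer to the gap problem. Under noisy equal sharing, players qualify independently with probabilities $p(s_i)$.}\label{tab:rules}
\small
\begin{tabular}{l|c|c|l}
Rule & $\eps$-PNE & $\eps$-MNE & Complexity of $\eps$-PNE\\\hline
Tullock $s_i^r/\sum_k s_k^r$, $0<r\le1$ & yes & yes & polynomial\\
Noisy equal sharing, $p=1-e^{-s}$ & yes & yes & polynomial\\
Noisy equal sharing, $p=\tanh s$ & yes & yes & (PPAD$\cap$PLS)-complete\\
Capped rate $s_i/\max(1,\sum_k s_k)$ & yes & yes & PPAD-complete\\
Equal sharing & yes & yes & NP-hard, in FP$^{\mathrm{NP}}$\\
Tullock with $r>1$; logit & no & yes & $\Sigma_2^p$-complete\\
Rank-based, unequal prizes & no & no & $\Sigma_2^p$-complete
\end{tabular}
\end{table}

Most of the negative results come from one observation. A collection of contests with slightly different criteria behaves like a single contest with a smoothed rule. Second-order expansions of the smoothed rule give quadratic games, and anonymity lets us combine these into a few canonical ones. Section~\ref{sec:model} develops this tool. Section~\ref{sec:existence} proves the two characterizations, and Sections~\ref{sec:concave} and~\ref{sec:nonconcave} treat complexity. The supporting proofs are in the appendix.

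\subsection{Related Work}
The model is due to Elkind et al.~\cite{egg}, who generalize a model of May et al.~\cite{may}. For equal sharing, they give the potential function and prove that best responses in the linear model are NP-hard. They also prove PLS- and (PPAD$\cap$PLS)-completeness for players restricted to a single activity.

The closest predecessors of Theorem~\ref{thm:pure} concern finite games. Chen et al.~\cite{crv} and Gopalakrishnan et al.~\cite{gmw} show that the cost-sharing rules that guarantee pure equilibria are variants of weighted Shapley values, and Harks and Klimm~\cite{hk} characterize the cost functions that guarantee them in weighted congestion games. The plan of combining symmetric copies of one bad resource comes from this literature. In those settings a counterexample may use discrete strategy sets. Here players can split their budgets, so discreteness must be enforced by the rule itself, and concave rules form a second class with a guarantee.

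Sion and Wolfe~\cite{sw} gave a Blotto-type game without a value, and Reny~\cite{reny} gave general sufficient conditions for equilibrium in discontinuous games. The positive half of Theorem~\ref{thm:mixed} uses the classical device of finite $\eps$-dominating sets of strategies; see Tijs~\cite{tijs}.

The complexity of contests has mostly been studied one family of rules at a time. He et al.~\cite{he} consider a single Tullock contest. Bichler and Ghosh~\cite{bg1,bg2} and Pollatos and Kontogiannis~\cite{pk} prove PPAD-hardness for discrete Blotto games. Closest to Theorem~\ref{thm:concave} is the work of Hajiaghayi and Mahdavi~\cite{hm} on network Cournot competition. For polynomial demands, they show that PPAD-hardness begins at the degrees at which monotonicity of marginal profits can fail. Their reduction also implements a quadratic game by small perturbations, using particular demand curves and quadratic costs. Our reductions must work from an arbitrary, possibly nonsmooth rule, and have no costs at their disposal. Our algorithm combines the accuracy certificates of Nemirovski et al.~\cite{nor} with a procedure that obtains marginal shares from values alone.

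\section{General Model and Simulation of Quadratic Games}\label{sec:model}
Fix $n\ge2$. We write $e_i$ for a unit vector and $\one$ for the all-ones vector.

\begin{definition}[Prize Rule]
A \emph{prize rule} is a Borel map $\rho:(0,\infty)^n\to[0,1]^n$ from scores to shares such that
\begin{enumerate}
\item permuting the scores permutes the shares in the same way;
\item $\rho_k$ is non-increasing in $s_i$ for $k\ne i$;
\item $\sum_k\rho_k$ is non-decreasing in every $s_i$.
\end{enumerate}
\end{definition}
For a set $D$ of players let $\rho_D=\sum_{i\in D}\rho_i$. If $s'$ is obtained from $s$ by raising scores in $D$, then $\rho_D(s')\ge\rho_D(s)$, and
\begin{equation}\label{eq:loss}
0\le\rho_k(s)-\rho_k(s')\le\rho_D(s')-\rho_D(s)\qquad\text{for all }k\notin D.
\end{equation}
In particular, $\rho_i$ is non-decreasing in $s_i$.

In a \emph{$\rho$-game}, player $i$ has a finite set $K_i$ of activities and chooses a division $y_i$ of her budget from the simplex $\Delta(K_i)$. There are finitely many contests. Contest $j$ has a prize $V_j\ge0$ and gives player $i$ the score $\ip{w_{ij}}{y_i}$, where $w_{ij}\in\bR_{>0}^{K_i}$. We write $W_jy$ for the vector of scores in contest $j$. The utilities are
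\[
u_i(y)=\sum_jV_j\,\rho_i(W_jy).
\]
This is the linear budget model of~\cite{egg}, with outputs measured as fractions of the budget. We require budgets to be spent; leaving money unspent is weakly dominated. Positive weights avoid conventions such as $0/0$. Every positive affine function of $y_i$ is a valid score, since affine functions on a simplex are linear. We call a contest \emph{private} to player $i$ if all other scores in it are constant. Such a contest does not affect the incentives of the other players.

A profile is an \emph{$\eps$-PNE} if no player gains more than $\eps$ by deviating, and a \emph{PNE} if this holds with $\eps=0$. An \emph{$\eps$-MNE} is a profile of independent Borel distributions that satisfies the same condition in expectation.

\subsection{Classes of Prize Rules}
\begin{definition}[Concave and Potential Rules]
A rule is \emph{concave} if each $\rho_i$ is concave in $s_i$. It is a \emph{potential rule} if there is a function $P$ such that $\rho_i-P$ does not depend on $s_i$, for every $i$.
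\end{definition}
By~\cite[Corollary~2.9]{ms} and anonymity, $\rho$ is a potential rule if and only if
\begin{equation}\label{eq:cycle}
\sum_{p,q\in\{0,1\}}(-1)^{p+q}\,(\rho_1-\rho_2)(a_p,b_q,t)=0
\end{equation}
for all scores $a_0,a_1,b_0,b_1$ and all score vectors $t$ of the other players. In that case we can take
\begin{equation}\label{eq:potential}
P(s)=\sum_i\big[\rho_i(s_1,\dots,s_i,1,\dots,1)-\rho_i(s_1,\dots,s_{i-1},1,\dots,1)\big],
\end{equation}
and $\Phi(y)=\sum_jV_jP(W_jy)$ is a bounded exact potential of the game.

If $\rho$ is concave, the slope of $\rho_i$ in $s_i$ lies in $[0,1/s_i]$. By~\eqref{eq:loss}, every $\rho_k$ is then $A$-Lipschitz in the $\ell_1$ norm on $[1/A,\infty)^n$. So the vector $g(s)=(\partial_i\rho_i(s))_i$ of marginal shares exists almost everywhere. The next definition is a weak form of Rosen's condition~\cite{rosen}.

\begin{definition}[Diagonally Concave Rule]
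A concave rule is \emph{diagonally concave} if $\ip{g(s)-g(s')}{s-s'}\le0$ for all $s,s'$ outside some null set.
\end{definition}

A rule is \emph{computable} if, for rational $s$, the vector $\rho(s)$ can be approximated within $\delta$ in time polynomial in the size of $s$ and in $\log(1/\delta)$. In computational problems $n$ and $\rho$ are fixed. The weights, the prizes and $\eps$ are rationals given in binary.

\subsection{Simulating Quadratic Games}
Let $\xi\in[0,1]^n$ have independent coordinates with density $630z^4(1-z)^4$. The \emph{smoothing} of $\rho$ at scale $\sigma>0$ is $R^\sigma(s)=\bE\,\rho(s+\sigma\xi)$. It is a prize rule of class $C^3$, and it is concave if $\rho$ is.

Let $\cJ$ be the set of matrices $(\partial_i\partial_kR^\sigma_i(s))_{i,k}$ with $\sigma$ and $s$ rational. If $\rho$ is itself $C^3$, we use $\rho$ in place of its smoothings in this definition. Let $\bF$ be the field generated by the entries of these matrices. Let $\cK$ be the set of finite sums of matrices $c\,DJD$, where $J\in\cJ$, $D$ is rational and diagonal, and $0\le c\in\bF$. By anonymity, $\cJ$ and $\cK$ are closed under relabeling the players.

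Given a matrix $J$ and vectors $\lambda_i\in\bR^{K_i}$, put $x_i=\ip{\lambda_i}{y_i}$. The \emph{block} $[J;\lambda_1,\dots,\lambda_n]$ is the game with utilities
\[
Q_i(y)=\tfrac12J_{ii}x_i^2+\sum_{k\ne i}J_{ik}x_ix_k .
\]
Omitted vectors $\lambda_i$ are zero. A $\rho$-game \emph{$\delta$-simulates} a game $Q$ on the same strategy sets if $|u_i(y)-Q_i(y)-h_i(y_{-i})|\le\delta$ for some functions $h_i$. An $\eps$-PNE of either game is then an $(\eps+2\delta)$-PNE of the other.

\begin{lemma}\label{lem:simulate}
Fix a finite subset of $\cK$, and let $Q$ be a non-negative combination of blocks with matrices from this subset. For every $\delta>0$, some $\rho$-game $\delta$-simulates $Q$.

If $\rho$ is computable and the coefficients and vectors in $Q$ are rational, this game can be built in time polynomial in their total size, their magnitudes and $1/\delta$. If $\rho$ is also $C^3$, the time is polynomial in their total size and $\log(1/\delta)$.
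\end{lemma}

Each property that a rule lacks contributes a canonical matrix to $\cK$. Let
\[
E_i=e_ie_i^\top,\qquad L=\one\one^\top-nI,\qquad Z=e_1e_2^\top-e_2e_1^\top .
\]
Blocks with matrix $\pm E_i$ involve one player. Blocks with matrix $L$ reward agreement among all players, and blocks with matrix $Z$ are zero-sum.

\begin{lemma}\label{lem:cone}
Let $\rho$ be a non-constant prize rule.
\begin{enumerate}[(i)]
\item $-E_i\in\cK$ for every $i$.
\item If $\rho$ is not concave, then $E_i\in\cK$ for every $i$.
\item If $\rho$ is concave but not diagonally concave, then $L\in\cK$, and $I+\kappa L\in\cK$ for some integer $\kappa\ge1$.
\item If \eqref{eq:cycle} fails at four points of continuity of $\rho$, then $Z-\kappa'(E_1+E_2)\in\cK$ for some integer $\kappa'\ge0$.
\end{enumerate}
\end{lemma}

\section{Existence of Pure and Mixed Nash Equilibria}\label{sec:existence}
\subsection{Rules That Guarantee Pure-Strategy Equilibria}
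\begin{theorem}\label{thm:pure}
For a prize rule $\rho$, the following are equivalent.
\begin{enumerate}[(i)]
\item Every $\rho$-game has an $\eps$-PNE for every $\eps>0$.
\item $\rho$ is concave or is a potential rule.
\end{enumerate}
If $\rho$ is continuous or takes finitely many values, they are also equivalent to every $\rho$-game having a PNE. If (ii) fails, then (i) fails in a game in which two players have two activities each and every other player has one.
\end{theorem}
\begin{proof}
A concave rule gives continuous utilities that are concave in each player's own strategy, so a PNE exists~\cite{rosen}. For a potential rule, any profile at which $\Phi$ is within $\eps$ of its supremum is an $\eps$-PNE. By~\eqref{eq:potential}, the supremum is attained if $\rho$ is continuous or finite-valued.

Now suppose that $\rho$ has neither property. Identify the strategies of players 1 and 2 with $p,q\in[0,1]$. We first create matching pennies on the corners of the square, and then drive the players to the corners.

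\smallskip\noindent\textbf{Matching pennies.}
Choose scores for which the left side of~\eqref{eq:cycle} equals some $C\ne0$, and let $c=|C|$. Put $a_p=(1-p)a_0+pa_1$ and $b_q=(1-q)b_0+qb_1$. Create four contests with unit prizes and score vectors
\[
(a_p,b_q,t),\quad(a_{1-p},b_{1-q},t),\quad(b_p,a_{1-q},t),\quad(b_{1-p},a_q,t).
\]
Let $m_i(p,q)\in[0,4]$ be what player $i$ receives from them. By construction, $m_i(p,q)=m_i(1-p,1-q)$. By anonymity, the sum of $(-1)^{p+q}m_i(p,q)$ over the corners is $2C$ for $i=1$ and $-2C$ for $i=2$. So on the corners, up to additive constants,
\[
m_1=\tfrac C2(-1)^{p+q},\qquad m_2=-\tfrac C2(-1)^{p+q}.
\]
At each corner, one player gains $c$ by moving to her other endpoint.

\smallskip\noindent\textbf{Case 1: some section $f=\rho_1(\cdot,t')$ is not left-continuous.}
Let $f(x)-f(x-)=\gamma>0$, and choose $\mu\in(0,x)$ with $f(x-\mu)\ge f(x-)-\gamma/2$. Give player 1 two private contests with prize $M$, rival scores $t'$, and own scores $x-\mu p$ and $x-\mu(1-p)$. They pay $M(f(x)+f(x-\mu))$ at both endpoints, and at most $2Mf(x-)$ in between. The difference is at least $M\gamma/2$. Do the same for player 2, and take $M\gamma/2\ge4+c$. A player who is not at an endpoint gains at least $c$ by moving to one. At the corners the new contests do not change the gains. So there is no $(c/2)$-PNE.

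\smallskip\noindent\textbf{Case 2: all these sections are left-continuous.}
By~\eqref{eq:loss}, every share is left-continuous in each score separately. For $s_1'\le s_1$ and $s_2'\le s_2$,
\[
\rho_1(s_1',s_2,t)\le\rho_1(s_1',s_2',t)\le\rho_1(s_1,s_2',t).
\]
Hence $\rho_1$, and likewise $\rho_2$, is jointly left-continuous in the first two scores. Choose a small $\mu>0$ such that, at each corner and in each of the four contests, lowering these two scores by amounts in $[0,2\mu]$ changes $\rho_1$ and $\rho_2$ by at most $c/100$. Lower the scores of players 1 and 2 in the four contests by $\mu$. There is now a $\theta\in(0,1/2)$ with the following property: if $p$ and $q$ are each within $\theta$ of the coordinates of a corner, the new $m_i$ is within $4c/100$ of its old value at that corner.

By Lemmas~\ref{lem:simulate} and~\ref{lem:cone}(ii), we can add contests that $(c/100)$-simulate the utilities $M(p-\frac12)^2$ and $M(q-\frac12)^2$. Take $M\theta(1-\theta)\ge4+c$. A player whose strategy lies in $[\theta,1-\theta]$ gains more than $c/2$ by moving to an endpoint. Otherwise the profile is near a corner. Let the player who would deviate at that corner move to her far endpoint. Her quadratic term does not decrease, so she gains at least $c-8c/100-2c/100>c/2$. Again there is no $(c/2)$-PNE.
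\qed\end{proof}

\begin{remark}
The quadratic terms in Case 2 may come from a different non-concave rule. So if each contest may choose its rule from a family, $\eps$-PNE are guaranteed exactly when all rules in the family are concave or all are potential rules. For example, proportional allocation and equal sharing each guarantee a PNE, but a game that uses both may have no $\eps$-PNE for some $\eps>0$.
\end{remark}

The theorem also shows that the rule studied in~\cite{egg} is forced, once one decides to divide a prize among the players who reach a threshold.

\begin{corollary}\label{cor:equal}
Let $\rho$ be a prize rule that pays nothing to scores below $1$, and pays a total of $T(\ell)$ when exactly $\ell$ scores are at least $1$, where $T(1)>0$. Every $\rho$-game has a PNE if and only if each of these $\ell$ players always receives $T(\ell)/\ell$.
\end{corollary}

\subsection{Rules That Guarantee Mixed-Strategy Equilibria}
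We call $\rho$ \emph{right-continuous} if each $\rho_i$ is right-continuous in $s_i$.

\begin{definition}[Race]
For a score vector $a$ and a set $U$ of players, let $O(a,U)$ consist of the vectors $s$ with $s_i<a_i$ for $i\in U$ and $s_i=a_i$ for $i\notin U$. The pair $(a,U)$ is a \emph{race} if $\rho(s)$ has no limit as $s\to a$ in $O(a,U)$. A rule without a race is \emph{race-free}.
\end{definition}

\begin{theorem}\label{thm:mixed}
For a prize rule $\rho$, every $\rho$-game has an $\eps$-MNE for every $\eps>0$ if and only if $\rho$ is race-free or right-continuous. In that case the equilibria can be chosen with finite support.
\end{theorem}

The following lemma turns each of the two pointwise conditions into a statement that is uniform in the rivals' scores.

\begin{lemma}\label{lem:uniform}
Let $(t^k)$ lie in a compact subset of $(0,\infty)^{n-1}$, and let $x_k,x_k'\to x>0$. Then $\rho_1(x_k,t^k)-\rho_1(x'_k,t^k)\to0$ in each of the following cases:
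(a) $\rho$ is race-free and $x_k,x_k'<x$ for all $k$;
(b) $\rho$ is right-continuous and $x_k,x_k'\ge x$ for all $k$.
\end{lemma}

\begin{proof}[Theorem~\ref{thm:mixed}]
\textbf{Existence.} Say that a strategy $z$ of player $i$ \emph{$\eps$-dominates} a strategy $z'$ if $u_i(z,y_{-i})\ge u_i(z',y_{-i})-\eps$ for all $y_{-i}$. It suffices to find, for each player, a finite set whose members together $\eps$-dominate all her strategies. A mixed equilibrium of the resulting finite game is an $\eps$-MNE. Note that all scores in a game lie in a compact subset of $(0,\infty)$.

If $\rho$ is right-continuous, then by Lemma~\ref{lem:uniform}(b) and monotonicity every strategy $\eps$-dominates a neighborhood of itself. Compactness gives the finite set.

If $\rho$ is race-free and no finite set exists, there is a sequence $z^1,z^2,\dots$ in which no term is $\eps$-dominated by an earlier one. Pass to a subsequence along which the player's score in each contest is either non-increasing or strictly increasing. In contests of the first kind, $z^k$ earns at least as much as $z^{k+1}$. In those of the second kind, the advantage of $z^{k+1}$ tends to zero uniformly in $y_{-i}$, by Lemma~\ref{lem:uniform}(a). So $z^k$ does $\eps$-dominate $z^{k+1}$ for large $k$, a contradiction.

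\smallskip\noindent\textbf{Non-existence.} Let $(a,U)$ be a race, and take all limits as $s\to a$ in $O=O(a,U)$. By monotonicity, $\rho_U$ converges to $T=\sup_O\rho_U$, and $\rho_k$ converges for $k\notin U$. So some $\rho_i$ with $i\in U$ does not converge. With $\alpha_i=\limsup\rho_i$, it follows that
\[
c=\sum_{i\in U}\alpha_i-T>0 .
\]
Moreover, for $s\in O$ and $i\in U$,
\begin{equation}\label{eq:overtake}
\lim_{x\uparrow a_i}\rho_i(x,s_{-i})\ge\alpha_i,
\end{equation}
because every $s'\in O$ close enough to $a$ has $s'_{-i}\ge s_{-i}$, and hence $\rho_i(s')\le\rho_i(s_i',s_{-i})$.

Let $\eta=c/(5n)\le1$ and $M=3n/\eta$. Each $i\in U$ chooses $p_i\in[0,1]$, and the other players have one activity. The \emph{main} contest has a unit prize, and scores $a_i(1-p_i/2)$ for $i\in U$ and $a_i$ otherwise. Since $\rho$ is not right-continuous, some section $f=\rho_1(\cdot,t)$ has $f(b+)-f(b)=\gamma>0$. Give each $i\in U$ a private contest with prize $M/\gamma$, own score $b+\mu p_i$, and rival scores $t$. For small $\mu$, and up to a constant, it pays her $0$ if $p_i=0$ and an amount in $[M,M+\eta]$ otherwise.

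Suppose that there is an $\eta$-MNE. Deviating to $p_i=1$ gains at least $M\Pr[p_i=0]-\eta-1$, so $\Pr[p_i=0]\le3/M=\eta/n$. Thus the main score vector $s$ lies in $O$ with probability at least $1-\eta$, and $\bE\,\rho_U(s)\le T+n\eta$. Now let player $i$ deviate to a small $p_i>0$. She loses at most $\eta$ in her private contest. By~\eqref{eq:overtake} and monotone convergence, her expected share of the main prize tends to at least $\alpha_i-\eta$ as $p_i\downarrow0$. Hence $\bE\,\rho_i(s)\ge\alpha_i-3\eta$. Summing over $U$ gives $c\le4n\eta$, a contradiction.
\qed\end{proof}

The non-existence argument does not use independence. So the same characterization holds for coarse correlated $\eps$-equilibria.

\section{Concave Rules: Polynomial Time, PPAD$\cap$PLS, and PPAD}\label{sec:concave}
Under a concave rule, a PNE exists and best responses are convex programs. The complexity of equilibrium still depends on the rule.

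\begin{theorem}\label{thm:concave}
Let $\rho$ be a computable concave prize rule, and consider the problem of finding an $\eps$-PNE of a $\rho$-game.
\begin{enumerate}[(a)]
\item If $\rho$ is diagonally concave, the problem is solvable in polynomial time.
\item If $\rho$ is a potential rule and is not diagonally concave, the problem is in {\em PPAD$\cap$PLS}. It is complete for this class if $\rho$ is $C^3$.
\item If $\rho$ is neither a potential rule nor diagonally concave, the problem is {\em PPAD}-complete.
\end{enumerate}
\end{theorem}

We prove hardness here, and give the upper bounds in the appendix. Both reductions start from the following problem. Given $G\in[0,1]^{d\times d}$ and $\eta\in(0,1]$, find $x\in\Delta([d])$ such that
\begin{equation}\label{eq:source}
\ip{Gx}{z-x}\le\eta\qquad\text{for all }z\in\Delta([d]).
\end{equation}
This is a symmetric $\eta$-equilibrium of the bimatrix game $(G,G^\top)$. The problem is PPAD-hard for inverse-polynomial $\eta$, by~\cite{cdt} and the standard symmetrization. For symmetric $G$ and $\eta$ in binary, it is complete for CLS~\cite[Theorem~1]{gh}, which equals PPAD$\cap$PLS~\cite{fghs}.

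\begin{proof}[Hardness in Theorem~\ref{thm:concave}]
Give every player $d$ activities. We make the players agree on one strategy $x$, and arrange that their marginal utilities then add up to $Gx$.

\smallskip\noindent\textbf{Encoding the matrix.}
In a block, $\nabla_{y_i}Q_i=\lambda_i\sum_kJ_{ik}\ip{\lambda_k}{y_k}$. At a profile $(x,\dots,x)$, the sum of these gradients is $(\sum_{i,k}J_{ik}\lambda_i\lambda_k^\top)x$. Call the matrix in parentheses the \emph{aggregate} of the block. Since $\one^\top L\one=0$, Lemma~\ref{lem:cone} provides the following blocks and aggregates:
\begin{align*}
[-E_1;\lambda]&:\quad-\lambda\lambda^\top,\\
[I+\kappa L;\lambda,\dots,\lambda]&:\quad n\lambda\lambda^\top,\\
[Z-\kappa'(E_1+E_2);e_p,e_q]&:\quad e_pe_q^\top-e_qe_p^\top-\kappa'(e_pe_p^\top+e_qe_q^\top).
\end{align*}
The first two, with $\lambda\in\{e_p,e_p+e_q\}$, generate every symmetric matrix as a non-negative combination. The third is available in case (c), as concave rules are continuous, and it generates any skew-symmetric part. So in both cases there is a non-negative combination $Q^0$ of blocks with aggregate $G$ and polynomially bounded coefficients. Let $B\ge1$ be a polynomial bound on the Euclidean operator norm of the linear map $F(y)=(\nabla_{y_i}Q^0_i(y))_i$.

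\smallskip\noindent\textbf{Enforcing agreement.}
Let $M=\lceil5nB^2/\eta\rceil$ and
\[
Q=Q^0+\frac Mn\sum_{p\in[d]}[L;e_p,\dots,e_p].
\]
For a profile $y$ with average $x=\frac1n\sum_iy_i$, we have $\nabla_{y_i}Q_i=F_i(y)+M(x-y_i)$. The Hessian of $Q_i$ in $y_i$ has norm at most $B+M$.

Put $\tau=\eta/(4n(B+M))$, and let $y$ be a $(\tau\eta/4n)$-PNE of $Q$. Fix $z\in\Delta([d])$. Considering the deviation to $y_i+\tau(z-y_i)$, and using $\|z-y_i\|^2\le2$, we get
\[
\ip{F_i(y)+M(x-y_i)}{z-y_i}\le\frac\eta{4n}+(B+M)\tau=\frac\eta{2n}.
\]
Write $\bar x=(x,\dots,x)$, $\bar z=(z,\dots,z)$ and $r=\|y-\bar x\|$. Summing over $i$ gives $\ip{F(y)}{\bar z-y}+Mr^2\le\eta/2$. Replacing $y$ by $\bar x$ changes the inner product by at most $Br\sqrt{2n}+Br\sqrt n\le3Br\sqrt n$. Therefore
\[
\ip{Gx}{z-x}=\ip{F(\bar x)}{\bar z-\bar x}\le\frac\eta2+3Br\sqrt n-Mr^2\le\frac\eta2+\frac{9nB^2}{4M}\le\eta .
\]
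So $x$ solves~\eqref{eq:source}. Finally, let $\eps=\tau\eta/(12n)$, and use Lemma~\ref{lem:simulate} to $\eps$-simulate $Q$. Every $\eps$-PNE of the resulting $\rho$-game is a $(\tau\eta/4n)$-PNE of $Q$. The construction takes polynomial time: in case (c) all magnitudes and $1/\eps$ are polynomially bounded, and in case (b) the rule is $C^3$.
\qed\end{proof}

\section{Non-Concave Rules: NP-Hardness and $\Sigma_2^p$-Hardness}\label{sec:nonconcave}
For a non-concave rule, $\cK$ contains both $E_i$ and $-E_i$. On a simplex, every quadratic polynomial is a linear combination of squares of linear forms. So we can add to a player's utility any quadratic polynomial in her own strategy. This makes best responses hard, and it lets us embed Boolean assignments in a simplex.

The matching upper bounds need some regularity. Call $\rho$ \emph{tame} if either it is Lipschitz on $[1/A,A]^n$ with a constant polynomial in $A$, or it is constant and rational on each cell, of any dimension, of a finite arrangement of rational hyperplanes. All rules in Table~\ref{tab:rules} are tame.

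\begin{theorem}\label{thm:nonconcave}
Let $\rho$ be a computable prize rule that is not concave.
\begin{enumerate}[(a)]
\item Finding an $\eps$-PNE is {\em NP}-hard, even if only one player has more than one activity. If $\rho$ is a tame potential rule, an $\eps$-PNE of any $\rho$-game can be found in polynomial time with an {\em NP} oracle.
\item If \eqref{eq:cycle} fails at four points of continuity, it is $\Sigma_2^p$-hard to distinguish $\rho$-games that have an $\eps$-PNE from those that have no $2\eps$-PNE. If $\rho$ is also tame, this gap problem is $\Sigma_2^p$-complete.
\end{enumerate}
\end{theorem}

In the reduction for (b), player 1 proposes an assignment, and player 2 either abstains or presents a refutation of it. A refutation fails once player 1 changes her proposal. So the game comes to rest only at a proposal that cannot be refuted.

\section{Conclusion and Future Work}
We characterized the prize rules that guarantee approximate pure and mixed equilibria in the linear budget model. We also classified the complexity of pure equilibria, with two gaps in the lower bounds. The (PPAD$\cap$PLS)-hardness proof needs a $C^3$ rule, because it works at exponential precision. For rules that violate~\eqref{eq:cycle} only at discontinuities, we prove NP-hardness and non-existence, but not $\Sigma_2^p$-hardness. Our constructions use budgets and player-specific activities. It would be interesting to find the corresponding classifications for the linear cost model of~\cite{egg} and for identical players.

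\appendix
\section{Omitted Proofs and Additional Results}
\subsection{From Section~\ref{sec:model}}
We use two consequences of monotonicity. First, for $s\in(\sigma,\infty)^n$,
\begin{equation}\label{eq:sandwich}
R_i^\sigma(s-\sigma e_i)\le\rho_i(s)\le R_i^\sigma(s+\sigma e_i-\sigma\one).
\end{equation}
Second, let $\xi^N$ be $\xi$ with each coordinate rounded down to a multiple of $1/N$. Then, for all $s$,
\begin{equation}\label{eq:grid}
|R_i^\sigma(s)-\bE\,\rho_i(s+\sigma\xi^N)|\le3n/N.
\end{equation}
To see this, round one coordinate at a time. Each of the $N$ intervals has probability at most $3/N$, and the oscillations of a monotone $[0,1]$-valued function over these intervals sum to at most $1$. The probabilities of the $N^n$ values of $\xi^N$ are explicit rationals.

\begin{proof}[Lemma~\ref{lem:simulate}]
A block is linear in its matrix, and a diagonal factor $D$ can be absorbed into the vectors $\lambda_i$. Simulations can be added by taking the union of their contests. So it suffices to simulate one term $c\,[J;\lambda_1,\dots,\lambda_n]$, where $J\in\cJ$ comes from a rule $R$ and a point $s$, and $c$ is an input coefficient times a fixed non-negative element of $\bF$.

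Take two contests with rule $R$, prize $c/(2\tau^2)$, and score vectors $s\pm\tau x$, where $x_i=\ip{\lambda_i}{y_i}$. For small $\tau$ these scores are positive. By Taylor's theorem, player $i$ receives
\[
\frac c{\tau^2}R_i(s)+\frac c2\,x^\top\nabla^2R_i(s)\,x+O(c\tau\|x\|^3).
\]
The terms of the quadratic form that involve $x_i$ are exactly her utility in the given term. The other terms and the constant go into $h_i$.

If $R=\rho$, we are done by taking $\tau$ small. Otherwise $R=R^\sigma$. Replace each of the two contests by $N^n$ contests with rule $\rho$, one for each value of $\xi^N$. In each, shift the scores by $\sigma\xi^N$ and multiply the prize by the probability of that value. By~\eqref{eq:grid}, the additional error is at most $3nc/(N\tau^2)$. So $1/\tau$ and $N$ need only be polynomial in the magnitudes and $1/\delta$.

For the computational claims, first replace the fixed elements of $\bF$ by non-negative rational approximations. Entries of matrices in $\cJ$ can be approximated by finite differences. For error $\delta'$, this takes time polynomial in $1/\delta'$ by~\eqref{eq:grid}, and polynomial in $\log(1/\delta')$ if $R=\rho$. The same then holds for each fixed element of $\bF$. When $R=\rho$ there are only two contests per term, and all numbers have polynomially many bits.
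\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:cone}]
We treat the case in which $\cJ$ is defined by smoothings. For a $C^3$ rule, the same proof applies without the passage to the limit. By continuity, an equation or weak inequality that holds throughout $\cJ$ also holds at irrational points $s$.

(i) Suppose that $J_{11}\ge0$ for all $J\in\cJ$. Then each $R_1^\sigma$ is convex, non-decreasing and bounded in $s_1$, hence constant in $s_1$. By anonymity and~\eqref{eq:loss}, $R^\sigma$ is constant, and by~\eqref{eq:sandwich} so is $\rho$. Thus some $J$ has $J_{11}<0$, and $-E_1=E_1JE_1/|J_{11}|\in\cK$.

(ii) Suppose that $J_{11}\le0$ for all $J\in\cJ$. Then each $R^\sigma$ is a concave rule, so it is $A$-Lipschitz on $[1/A,\infty)^n$, independently of $\sigma$. By~\eqref{eq:sandwich}, $R^\sigma\to\rho$ everywhere as $\sigma\to0$, and $\rho$ is concave. Thus some $J$ has $J_{11}>0$, and $E_1\in\cK$.

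(iii) Suppose that $v^\top Jv\le0$ for all $J\in\cJ$ and all $v$. The matrices in $\cJ$ are the Jacobians of the maps $g^\sigma(s)=\bE\,g(s+\sigma\xi)$. So $\ip{g^\sigma(s)-g^\sigma(s')}{s-s'}\le0$ for all $s,s'$. Since $g^\sigma\to g$ at the Lebesgue points of $g$, the rule is diagonally concave.

Thus $v^\top Jv>0$ for some $J\in\cJ$ and some rational $v$. Let $D=\mathrm{diag}(v)$, and sum $DJD$ over all relabelings of the players. The result has the form $\gamma I+\beta L$ with $\beta,\gamma\in\bF$. Its entries sum to $n\gamma=n!\,v^\top Jv$, so $\gamma>0$. Its diagonal entries equal $\gamma-(n-1)\beta$ and are non-positive by concavity, so $\beta>0$. Adding $-\gamma I$, which is in $\cK$ by (i), shows that $L\in\cK$. Dividing instead by $\gamma$ and adding a multiple of $L$ gives $I+\kappa L$.

(iv) If every $J\in\cJ$ has $J_{12}=J_{21}$, then every $R^\sigma$ satisfies~\eqref{eq:cycle}, and so does $\rho$ at points of continuity. Thus, after relabeling, some $J$ has $J_{12}>J_{21}$. Let $J'$ be $J$ with players 1 and 2 exchanged, and let $D_\pm=E_1\pm E_2$. Then
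\[
D_+JD_++D_-J'D_-=(J_{12}-J_{21})Z+(J_{11}+J_{22})(E_1+E_2).
\]
Divide by $J_{12}-J_{21}$, and use (i) to lower the two diagonal entries to a non-positive integer.
\qed\end{proof}

\subsection{From Section~\ref{sec:existence}}
\begin{proof}[Corollary~\ref{cor:equal}]
Equal sharing is finite-valued and has the potential $\sum_{k\le\ell}T(k)/k$, so it guarantees a PNE. Conversely, suppose that $\rho$ guarantees a PNE. It is not concave, since $\rho_1$ jumps at $1$ when the other scores are below $1$. By Theorem~\ref{thm:pure} it has a potential $P$, and $\rho_i(s)=P(s)-P(\frac12,s_{-i})$. We finish as in~\cite{hmc}. The function $P$ is constant on $(0,1)^n$. Suppose that it equals a constant $P_{\ell-1}$ whenever $\ell-1$ players qualify. If $\ell$ players qualify at $s$, each receives $P(s)-P_{\ell-1}$. This common amount must be $T(\ell)/\ell$, which also completes the induction.
\qed\end{proof}

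\begin{proof}[Lemma~\ref{lem:uniform}]
We begin with an observation. Let $a$ be a score vector and let $U,D$ be disjoint sets of players. Consider the region in which $s_i<a_i$ on $U$, $s_i>a_i$ on $D$, and $s_i=a_i$ elsewhere. There $\rho_D$ is non-decreasing in each $|s_i-a_i|$. Hence:
\begin{enumerate}[(O1)]
\item $\rho_D$ converges to its infimum over the region as $s\to a$.
\item If $s,s'$ lie in the region and differ only on $D$, then $\rho_k(s)-\rho_k(s')\to0$ as $s,s'\to a$, for every $k\notin D$.
\end{enumerate}
For (O2), compare both points with their coordinatewise maximum, using~\eqref{eq:loss} and (O1). If $\rho$ is right-continuous, both statements remain true when we allow $s_i\ge a_i$ on $D$. Indeed, by~\eqref{eq:loss} all shares are then right-continuous in each score. So the scores in $D$ can be raised one at a time with an arbitrarily small effect, and the infimum is unchanged.

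It suffices to prove the lemma along a subsequence of any given subsequence. So assume that $t^k\to t$, and that each rival's score is always below, always above, or always equal to its limit. Let $U$ and $D$ be the first two groups, and let $a=(x,t)$.

(a) Apply (O2) to the sets $U\cup\{1\}$ and $D$. Given $\eta>0$, we can replace the scores in $D$ by fixed values slightly above their limits, changing each of $\rho_1(x_k,t^k)$ and $\rho_1(x_k',t^k)$ by at most $\eta$ for large $k$. After this replacement the two sequences have the same limit, since $\rho$ is race-free. As $\eta$ is arbitrary, the claim follows.

(b) We may assume that $x_k'=x$. Let $\hat t^k$ be $t^k$ with the scores in $D$ lowered to their limits. Then
\begin{align*}
0&\le\rho_1(x_k,t^k)-\rho_1(x,t^k)\\
&\le\big[\rho_1(x_k,\hat t^k)-\rho_1(x,\hat t^k)\big]+\big[\rho_1(x,\hat t^k)-\rho_1(x,t^k)\big].
\end{align*}
The first bracket tends to zero by (O1) for the sets $U$ and $\{1\}$. The second tends to zero by (O2) for the sets $U$ and $D$.
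\qed\end{proof}

\subsection{From Section~\ref{sec:concave}}
Let $Y=\prod_i\Delta(K_i)$. Choose $A\ge1$ so that all weights lie in $[1/A,A]$, and let $V=\max(1,\sum_jV_j)$. Marginal shares then lie in $[0,A]$, and the utilities have Lipschitz constants of polynomial bit size. We may assume $\eps\le1$.

The rule may have kinks, so a finite difference need not approximate a marginal share. The following lemma finds a nearby region in which it does.

\begin{lemma}\label{lem:oracle}
Let $\rho$ be concave and computable. Given rational $s\in[1/A,A]^n$ and $\delta>0$, one can compute in polynomial time a vector $\hat g(s)$ such that $\|g-\hat g(s)\|_\infty\le\delta$ almost everywhere on some box of positive volume in $s+[0,\delta]^n$.
\end{lemma}
\begin{proof}
Start with the box $s+[0,\delta]^n$, and shrink it once for each $i$. Let $f$ be $\rho_i$ as a function of $s_i$, with the other scores at the center of the current box. We maintain a subinterval $S$ of the $i$-th side, and a number $h$ such that the slopes of $f$ inside $S$ differ by at most $h$. Initially $h=A$.

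Cut $S$ into seven equal pieces, with chord slopes $m_1\ge\dots\ge m_7$. For $r=1,2,3$, the slopes on piece $2r$ lie in $[m_{2r+1},m_{2r-1}]$. One of these three intervals has length at most $h/3$. Computing the chord slopes within $h/24$, we find one of length at most $h/2$, and continue with its piece.

After logarithmically many rounds, $h\le\delta/3$. Let $\hat g_i(s)$ be within $\delta/3$ of the chord slope on $S$. If the other scores move by at most $\delta|S|/(18A)$ in the $\ell_1$ norm, the chord slopes on the first and last thirds of $S$ change by at most $\delta/3$. By concavity they enclose all slopes on the middle third. Shrink the box to that middle third and to that range of the other scores.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:concave}(a)]
Let $\hat F(y)=\sum_jV_jW_j^\top\hat g(W_jy)$, for a $\delta$ chosen below. Following~\cite{nor}, we first compute points $y^t\in Y$ and a probability vector $\mu$ such that
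\begin{equation}\label{eq:certificate}
\sum_t\mu_t\ip{\hat F(y^t)}{z-y^t}\le\delta\qquad\text{for all }z\in Y.
\end{equation}
Run the central-cut ellipsoid method~\cite{gls} in the affine hull of $Y$. At a center outside $Y$, cut with a violated constraint. At a center $y^t\in Y$, keep the half-space $\ip{\hat F(y^t)}{z-y^t}\ge0$. (If this function vanishes on $Y$, the single point $y^t$ already gives~\eqref{eq:certificate}.) If some $z\in Y$ had $\ip{\hat F(y^t)}{z-y^t}>\delta$ for all $t$, a copy of $Y$ scaled about $z$ by a factor $2^{-\mathrm{poly}}$ would survive all cuts. So after polynomially many steps there is no such $z$, and linear programming duality provides $\mu$. We output $\bar y=\sum_t\mu_ty^t$.

Fix $j$, $t$ and $z\in Y$. By Lemma~\ref{lem:oracle}, there is a point $s'\in W_jy^t+[0,\delta]^n$, outside the exceptional null set, with $\|g(s')-\hat g(W_jy^t)\|_\infty\le\delta$. Apply diagonal concavity to $s'$ and $W_jz+\delta\xi$. Almost surely,
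\[
\ip{g(W_jz+\delta\xi)}{W_j(z-y^t)}\le\ip{\hat g(W_jy^t)}{W_j(z-y^t)}+2nA\delta .
\]
Let $\tilde u_i$ be the utilities of the same game under the rule $R^\delta$, so that $|\tilde u_i-u_i|\le nAV\delta$. Take expectations, multiply by $V_j\mu_t$, sum, and use~\eqref{eq:certificate}. This gives
\[
\sum_i\ip{\nabla_{z_i}\tilde u_i(z)}{z_i-\bar y_i}\le\gamma:=(1+2nAV)\delta\qquad\text{for all }z\in Y.
\]
For a deviation $z_i$, let $\varphi(\tau)=\tilde u_i(\bar y_i+\tau(z_i-\bar y_i),\bar y_{-i})$. The last inequality gives $\tau\varphi'(\tau)\le\gamma$ on $[0,1]$, and we also have $\varphi'\le A^2V$. So for every $\tau\in(0,1]$, the deviation gains at most
\[
\tau A^2V+\gamma/\tau+2nAV\delta
\]
in the original game. Take $\tau=\eps/(3A^2V)$, and choose $\delta$ so that $\gamma=\tau\eps/3$. Each of the three terms is then at most $\eps/3$.
\qed\end{proof}

\begin{proof}[Membership in Theorem~\ref{thm:concave}(b) and (c)]
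The argument is the usual one for concave games; compare~\cite{pvz}. Let $T_i(y)$ maximize $u_i(z,y_{-i})-\frac\eps2\|z\|^2$ over $z\in\Delta(K_i)$. It is an $(\eps/2)$-best response. By strong concavity, $T_i(y)$ can be approximated to exponential precision in polynomial time~\cite{gls}, and it moves by at most $\sqrt{2h/\eps}$ when $u_i(\cdot,y_{-i})$ changes by at most $h$. So $T:Y\to Y$ is H\"older continuous, with a constant of polynomial bit size. Finding an approximate fixed point of such a map is in PPAD by the simplicial argument of~\cite{ey}. A sufficiently accurate one is an $\eps$-PNE.

For a potential rule, use local search on a grid in $Y$ that is fine enough to contain $(\eps/20)$-best responses. The objective is $\Phi$, evaluated within $\eps/10$ by~\eqref{eq:potential}. For each player, compute an $(\eps/10)$-best response on the grid, and accept the move if the objective increases. At a local optimum no player can gain more than $3\eps/10$. So the problem is in PLS.
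\qed\end{proof}

\subsection{From Section~\ref{sec:nonconcave}}
\begin{proof}[Theorem~\ref{thm:nonconcave}(a)]
Let $G$ be the adjacency matrix of a graph with $d$ vertices and clique number $\omega$. By~\cite{motzkin}, the maximum of $x^\top Gx$ on the simplex is $1-1/\omega$. Give player 1 this utility, and give every other player a single activity. By Lemmas~\ref{lem:simulate} and~\ref{lem:cone}(i),(ii), we can $\eps$-simulate this game in polynomial time, with $\eps=1/(6d^2)$. An $\eps$-PNE determines the maximum within $1/(2d^2)$, and hence determines $\omega$.

For the upper bound it suffices to maximize $\Phi$ within $\eps$. For a Lipschitz rule, use binary search with the oracle over a fine grid. For a piecewise constant rule, $P$ is piecewise constant too. A certificate for a value of $\Phi$ then consists of one cell for each contest, and it is checked by linear programming.
\qed\end{proof}

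\begin{proof}[Theorem~\ref{thm:nonconcave}(b)]
Given a 3-CNF formula $\psi(a,b)$ with $a=(a_1,\dots,a_p)$, it is $\Sigma_2^p$-complete to decide whether $\psi(a,\cdot)$ is unsatisfiable for some $a$~\cite{stock}. Add the clause $a_1\vee\neg a_1$, and let $m$ be the number of clauses.

\smallskip\noindent\textbf{Construction.}
Player 1 has one activity for each literal of $a$, and her strategy is $x$. Player 2 has an activity $\bot$ and an activity $(C,\ell)$ for each literal $\ell$ of each clause $C$, and his strategy is $y$. The other players have one activity. Two distinct activities $(C,\ell)$ and $(C',\ell')$ \emph{conflict} if $C=C'$ or $\ell'=\neg\ell$. Define
\begin{align*}
\pi_1(x)&=\sum_k\Big[\big(x_{a_k}+x_{\neg a_k}-\tfrac1p\big)^2+x_{a_k}x_{\neg a_k}\Big],\\
\pi_2(y)&=y_\bot(1-y_\bot)+\sum_C\Big(\sum_{\ell\in C}y_{C,\ell}-\frac{1-y_\bot}m\Big)^2+\sum_{v,v'\text{ conflict}}y_vy_{v'},\\
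H(x,y)&=-(1-y_\bot)+pm\sum_{(C,\ell):\ \ell\text{ a literal of }a}x_{\neg\ell}\,y_{C,\ell}.
\end{align*}
The utilities are $Q_1=H-M\pi_1$ and $Q_2=-H-M\pi_2$, for an $M$ chosen below. By Lemma~\ref{lem:cone}, $\cK$ contains $\pm E_1$, $\pm E_2$ and $Z$. So Lemma~\ref{lem:simulate} applies to $Q$.

\smallskip\noindent\textbf{The finite game.}
The zero set $X_0$ of $\pi_1$ consists of the uniform distributions on the true literals of an assignment to $a$. The zero set $Y_0$ of $\pi_2$ consists of $e_\bot$ and of the uniform distributions on \emph{selections}, that is, consistent choices of one literal per clause. We have $H(\cdot,e_\bot)=0$. For an assignment and a selection, $H$ equals $-1$ plus the number of selected literals of $a$ that the assignment makes false.

If $\psi(a,\cdot)$ is unsatisfiable, every selection has $H\ge0$ against $a$. So $(a,e_\bot)$ is a PNE of the game on $X_0\times Y_0$. Suppose instead that $\psi(a,\cdot)$ is satisfiable for every $a$. Then every best response of player 2 is a selection with $H=-1$. Against it, player 1 gains at least $1$ by flipping $a_1$. So the finite game has no PNE.

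\smallskip\noindent\textbf{Rounding.}
If $\pi_1(x)=\theta^2$, then $x$ is within $2\theta$ of $X_0$ in the $\ell_\infty$ norm. Let $\pi_2(y)=\theta^2$ with $\theta\le1/(6m)$. Then either $y$ is within $\theta$ of $e_\bot$, or $y_\bot\le\theta$. In the second case each clause has mass within $2\theta$ of $1/m$, and at most one of its literals has mass above $\theta$. So its heaviest literal has mass within $4\theta$ of $1/m$, which exceeds $\theta$. The heaviest literals therefore do not conflict, and $y$ is within $4\theta$ of a selection. Since all distances are at most $1$, every $y$ is within $6m\sqrt{\pi_2(y)}$ of $Y_0$.

So there is a polynomially bounded integer $B$ such that rounding $x$ to a nearest $\hat x\in X_0$ changes $H$ by at most $r_1=B\sqrt{\pi_1(x)}$, whatever player 2 does. Likewise, rounding $y$ to a nearest $\hat y\in Y_0$ changes $H$ by at most $r_2=B\sqrt{\pi_2(y)}$. Let $M=10^4B^2$. By rounding, player $i$ gains at least $10^4r_i^2-r_i\ge-1/100$. Hence a PNE of the finite game is a $(1/100)$-PNE of $Q$.

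Conversely, at a $(1/2)$-PNE $(x,y)$ of $Q$ we have $10^4r_i^2-r_i\le1/2$, so $r_i\le1/100$. At $(\hat x,\hat y)$, a deviation in the finite game then gains at most $1/2+3/100$. Gains there are integers, so $(\hat x,\hat y)$ is a PNE.

Finally, $(1/20)$-simulate $Q$. In a yes-instance the $\rho$-game has a $(1/5)$-PNE, and in a no-instance it has no $(2/5)$-PNE.

\smallskip\noindent\textbf{Membership.}
For a Lipschitz rule, guess a profile on a fine grid, and check universally that no grid deviation has an estimated gain above $3\eps/2$. For a piecewise constant rule, the existence of an $\eps$-PNE is an $\exists\forall$ sentence of polynomial size in linear real arithmetic. Such sentences can be decided in $\Sigma_2^p$~\cite{sontag}.
\qed\end{proof}

\subsection{The Rules in Table~\ref{tab:rules}}\label{app:examples}
All these rules are computable, tame prize rules; we take their parameters to be rational. For a smooth rule we write $J=(\partial_i\partial_k\rho_i)_{i,k}$.

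\smallskip\noindent\textbf{Tullock and logit.}
Here $\rho_i=h(s_i)/T$ with $T=\sum_kh(s_k)$, and $h(s)=s^r$ or $h(s)=e^s$. We have
\[
J_{12}-J_{21}=2h'(s_1)h'(s_2)(h(s_1)-h(s_2))/T^3,
\]
so there is no potential. For $r>1$ and for the logit rule, $\rho_i$ is strictly convex in $s_i$ where it is small. For $r\le1$, it is concave in $s_i$ and convex in $s_{-i}$. As in~\cite{goodman}, differentiating $\sum_i\rho_i=1$ twice then gives
\[
2v^\top Jv=\sum_iJ_{ii}v_i^2-\sum_iv_{-i}^\top(\nabla^2_{s_{-i}}\rho_i)v_{-i}\le0,
\]
so the rule is diagonally concave.

\smallskip\noindent\textbf{Noisy equal sharing.}
The expected shares and a potential are
\[
\rho_i=p(s_i)\int_0^1\prod_{k\ne i}(1-zp(s_k))\,dz,\qquad P=\int_0^1\frac{1-\prod_k(1-zp(s_k))}z\,dz .
\]
The rule is concave whenever $p$ is. For $p=1-e^{-s}$, each factor $1-zp(s_k)$ is log-convex. So $P$ is jointly concave, and the rule is diagonally concave. For $p=\tanh s$, as $s\to0$ we have $J_{ii}\to0$ and $J_{12},J_{21}\to-1/2$. So $v^\top Jv\to1$ for $v=e_1-e_2$, and the rule is not diagonally concave.

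\smallskip\noindent\textbf{Capped rate.}
With $S=\sum_ks_k$, the share $\min(s_i,s_i/S)$ is concave in $s_i$. On $S>1$ it is the Tullock rule, so there is no potential. Take positive vectors $s,s'$, each with coordinate sum $1$, such that $\ip{s'}{s-s'}>0$. This is possible whenever $s'$ is not uniform. Near $s$ on the side $S<1$ we have $g=\one$. Near $s'$ on the side $S>1$, the vector $g$ is close to $\one-s'$. So diagonal concavity fails on a product of open sets.

\smallskip\noindent\textbf{Equal sharing.}
With a positive prize, this is a finite-valued, right-continuous potential rule that is not concave.

\smallskip\noindent\textbf{Rank-based allocation.}
Let the prizes be non-increasing in rank and not all equal, with ties broken uniformly. At $s=\one$, raising one score slightly changes that player's share from the average prize to the top prize. So the rule is neither concave nor right-continuous. Every ranking occurs arbitrarily close below $\one$, so there is a race. Finally, fix distinct scores for players $3,\dots,n$ so that players 1 and 2 compete for two adjacent ranks whose prizes differ by $c>0$. For $a_0<b_0<a_1<b_1$ in the corresponding range, the four score vectors are points of continuity, and the left side of~\eqref{eq:cycle} equals $-2c$.

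\end{document}
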